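# Suppression, Then Erasure: The Forgetting Curve of Fine-Tuning in a Mixture Model

Claude

*Autonomous unpublished manuscript*

## Abstract

In the two-mode Gaussian model of post-training, an old behavior can be lost because its weight vanishes (*mass forgetting*) or because its component moves (*old-component drift*). Balasubramanian and Kasiviswanathan (2026) showed that supervised fine-tuning (SFT) on new data sends the old weight to zero when the means are held fixed. We ask which kind of forgetting occurs when the logit and the means are trained together, and find the opposite outcome. For any number of components and any initialization, gradient flow keeps every weight bounded away from zero and carries every mean onto the new mode.

For two modes at Mahalanobis distance $\delta$, we determine the trajectory as $\delta\to\infty$. The old weight first decays like $1/t$ while the old component stays intact. The weight then stalls at $\exp(-\delta^2/2+\delta\sqrt{2\log\delta}+O(\delta))$, and the component is erased between times $e^{\delta^2/2}$ and $e^{\delta^2}$. Its path follows the Ingster–Donoho–Jin detection boundary, with training time in the role of sample size. With isotropic covariance and the new mean fixed, we also compute the largest drift under a replay fraction $e^{-\kappa\delta^2}$. It has a continuous transition at $\kappa=1/2$ and a discontinuous one at $\kappa\approx0.744$.

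## 1 Introduction

A fine-tuned model that has stopped producing some behavior may still contain the parameters that encode it. If so, the behavior is only suppressed, and a small change restores it. If those parameters have been overwritten, it must be learned again. The distinction matters both when we want to keep a capability and when we want to remove one.

The mixture model of Chen et al. (2025) separates the two possibilities. Old and new behaviors are Gaussians $p_{\mathrm o}=\mathcal N(\mu_{\mathrm o},\Sigma)$ and $p_{\mathrm n}=\mathcal N(\mu_{\mathrm n},\Sigma)$ at distance $\delta=\|\mu_{\mathrm o}-\mu_{\mathrm n}\|_{\Sigma^{-1}}$, and the learner is

$$q=\beta\,\mathcal N(m_{\mathrm o},\Sigma)+(1-\beta)\,\mathcal N(m_{\mathrm n},\Sigma).$$

Balasubramanian and Kasiviswanathan (2026), henceforth BK, define two forms of forgetting in this model.

- *Mass forgetting:* the weight $\beta$ goes to zero. Resetting one logit undoes this.
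- *Old-component drift:* the mean $m_{\mathrm o}$ leaves $\mu_{\mathrm o}$. No reweighting undoes this.

With the means frozen, BK prove that logit gradient flow on the SFT objective $\mathrm{KL}(p_{\mathrm n}\|q)$ sends $\beta$ to zero. They measure drift by the gradient at $m_{\mathrm o}=\mu_{\mathrm o}$, and their Table 1 lists drift under SFT as controlled, and as unimportant because the mass collapses. However, the loss vanishes both when the old weight is zero and when both means equal $\mu_{\mathrm n}$. The two mechanisms therefore compete, which raises the question studied here:

> *When the weight and the means are trained together, which form of forgetting occurs, and when?*

Our first result is that drift always wins. The gradient flow has finite length, so no logit diverges, and all means converge to $\mu_{\mathrm n}$. This holds in every dimension, for any number of components and for both directions of KL. It contradicts no theorem of BK, but it shows that their description of SFT applies only to an initial phase of joint training.

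Our second and main result determines how long that phase lasts and what follows it (Table 1). The initial force on the old mean is about $e^{-\delta^2/8}$, which suggests that the component survives for time $e^{\delta^2/8}$. In fact the falling weight shields it until about $e^{\delta^2/2}$. The weight then stalls, and the mean travels to $\mu_{\mathrm n}$ along an explicit curve $S$. This curve does not depend on the dimension, the covariance or the initial weight.

| Time $t=e^{\tau\delta^2}$ | Old weight | Old mean |
|---|---|---|
| $0<\tau<1/2$ (suppression) | of order $1/t$ | exponentially close to $\mu_{\mathrm o}$ |
| $1/2<\tau<1$ (erasure) | $e^{-\delta^2/2+o(\delta^2)}$ | at distance $(S(\tau)+o(1))\delta$ from $\mu_{\mathrm n}$ |
| $\tau\ge1$ (merged) | $e^{-\delta^2/2+o(\delta^2)}$ | at distance $o(\delta)$ from $\mu_{\mathrm n}$ |

*Table 1: The three phases of SFT on new data (Theorem 2.2).*

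**Effect of Replay.** BK show that mixing a fraction $\lambda$ of old samples into the data moves the optimal weight to $\lambda$. The optimum thus retains the old mode for every $\lambda>0$, but the path to it need not. We prove that $\lambda\approx e^{-\delta^2/2}$ is the threshold for protecting the old component at all times. Below it, the component is dragged part of the way to the new mode before it returns. Below a second threshold, $\lambda\approx e^{-0.744\,\delta^2}$, the excursion jumps from about $57\%$ of the distance to all of it.

### 1.1 Intuition via the Decision Boundary

This subsection is informal. Put the new component at the origin of the line and the old one at $D$, with unit variance and weight $\beta\approx e^{-\ell}$. The model attributes a sample to the old component when it lies beyond

$$\xi=\frac D2+\frac{\ell}{D}.$$

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. While $\xi\le D$, the log-weight moves at speed about $\beta\,\Phi(D-\xi)$ and the mean at speed about $\beta\,\varphi(D-\xi)$. Initially $D-\xi\approx\delta/2$, so essentially only the weight moves.

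Lowering the weight pushes the boundary toward the old mean, and reaches it when $\ell\approx\delta^2/2$. From then on the mean moves at least as fast as $\ell$, up to a constant. The mean has only distance $\delta$ to travel, so $\ell$ gains only $O(\delta)$ more. The rest of training is drift at an almost constant value of $\ell/\delta^2$.

### 1.2 Related Works

The model, the two notions of forgetting and the replay objective come from Chen et al. (2025) and BK. Fast suppression followed by slow loss of representations has been observed in transformers by Luo et al. (2026), who attribute the slow phase to accumulated update noise. Palit et al. (2026) separate reversible from permanent forgetting in an associative memory. Our results show that two such time scales arise without any noise, and give their exact exponents in the mixture model.

Mathematically, SFT here fits an over-specified mixture to one Gaussian (Dwivedi et al., 2020). The closest analysis is that of Xu et al. (2024). They prove global convergence of gradient EM with *fixed* weights and exhibit exponentially long plateaus, without matching exponents. We use their potential $U$ and their formula for its derivative. The quartic growth bound in our proof appears in a similar form in Wang et al. (2026), and bounding a path length through a gradient inequality goes back to Łojasiewicz (1963). The known gradient inequalities degenerate as a weight tends to zero, and the new step in Theorem 2.1 is to exclude this.

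Zhou et al. (2025) re-optimize the weights at every step. They prove an $O(T^{-2})$ rate and show that each component either reaches a true mean or loses its weight. Under logit gradient flow on one Gaussian, we show that the second alternative never occurs. For the choice between emptying and merging in Bayesian mixtures, see Rousseau and Mengersen (2011).

Balanov and Bendory (2026) prove global convergence of EM with free weights on the line, using total positivity. Theorem 2.3(A) is a simple gradient-flow analogue that we need for part (B). Soletskyi et al. (2024) estimate, through an asymptotic ansatz, how long a small weight stalls a mean under reverse KL. The Gaussian exponents behind our curve are those of sparse mixture detection (Ingster, 1997; Donoho and Jin, 2004). To our knowledge, the limiting weight, the forgetting curve and the replay thresholds are new.

## 2 Forgetting along the Training Trajectory

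All proofs are in Appendix A.

### 2.1 Joint Training in the Mixture Model

Throughout, $\Lambda^{-1}I\preceq\Sigma\preceq\Lambda I$ for a fixed $\Lambda\ge1$. As in BK, we write $\beta=\sigma(\phi)$ with $\sigma$ the logistic function, and training means population gradient flow,

$$\dot\theta=-\nabla L(\theta),\qquad \theta=(\phi,m_{\mathrm o},m_{\mathrm n}).\tag{2.1}$$

Rescaling the sample space preserves $\delta$ and changes the relative speed of the logit and the means. Theorems 2.1–2.3 therefore cover any fixed ratio of the two learning rates.

For $K$ components we take $q_\theta=\sum_k\beta_k\,\mathcal N(m_k,\Sigma)$ with $\beta_k\propto e^{\phi_k}$ and $\phi_K\equiv0$.

### 2.2 Joint Training Never Collapses a Weight

**Theorem 2.1 (No Mass Collapse, Complete Drift).** *Let $L$ be either $\mathrm{KL}(p_{\mathrm n}\|q_\theta)$ or $\mathrm{KL}(q_\theta\|p_{\mathrm n})$, with $K$ components. Suppose $\sum_k\|m_k(0)-\mu_{\mathrm n}\|^2\le R^2$, and put $B=\log(1/\min_k\beta_k(0))$. Then the gradient flow exists for all time and*

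$$\int_0^\infty\|\dot\theta(t)\|\,dt\le C\sqrt{1+B},\tag{2.2}$$

*where $C$ depends only on $K,\Lambda,R$. Moreover, for every $k$,*

$$\lim_{t\to\infty}\beta_k(t)>0,\qquad \|m_k(t)-\mu_{\mathrm n}\|=O(t^{-1/2}),\qquad L(\theta(t))=O(t^{-2}),$$

*with constants depending on the initialization. The same holds if $m_K$ is frozen at $\mu_{\mathrm n}$.*

The output distribution tends to $p_{\mathrm n}$ whether or not the means are trained. The difference is in the parameters: under joint training, no component that represents an old behavior remains.

### 2.3 Forward-KL SFT Suppresses, Then Erases

Define $\ell_\delta=\delta^2/2-\delta\sqrt{2\log\delta}$ and the *forgetting curve*

$$S(\tau)=\begin{cases}1,&0<\tau\le 1/2,\\ \sqrt{2\tau}-\sqrt{2\tau-1},&1/2\le\tau\le 2/3,\\ \sqrt{1-\tau},&2/3\le\tau\le1,\\ 0,&\tau\ge1.\end{cases}$$

**Theorem 2.2 (The Forgetting Curve of SFT).** *Fix $\beta_0\in(0,1)$ and $R\ge0$. Run (2.1) on $L=\mathrm{KL}(p_{\mathrm n}\|q_\theta)$ from $\beta(0)=\beta_0$, $m_{\mathrm o}(0)=\mu_{\mathrm o}$ and $\|m_{\mathrm n}(0)-\mu_{\mathrm n}\|_{\Sigma^{-1}}\le R$. As $\delta\to\infty$, the following hold uniformly in the dimension and in $\Sigma$.*

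**(A)** *Uniformly in $t\ge1$,*

$$\log\frac1{\beta(t)}=\min\{\log t,\ \ell_\delta\}+O(\delta).$$

*In particular, $\beta(\infty)=e^{-\ell_\delta+O(\delta)}$.*

**(B)** *If $t=e^{\tau\delta^2}$ with $\tau\in(0,1/2)$ fixed, then $\beta(t)$ is of order $1/t$ and*

$$\|m_{\mathrm o}(t)-\mu_{\mathrm o}\|_{\Sigma^{-1}}=\exp\!\Big(-\tfrac12\big(\tfrac12-\tau\big)^2\delta^2+O(\delta)\Big).$$

**(C)** *For every fixed $\tau>0$,*

$$\frac1\delta\,\big\|m_{\mathrm o}(e^{\tau\delta^2})-\mu_{\mathrm n}\big\|_{\Sigma^{-1}}\longrightarrow S(\tau).$$

*The same statements hold if $m_{\mathrm n}$ is frozen at $\mu_{\mathrm n}$.*

As $\tau\downarrow0$, part (B) recovers the overlap scale $e^{-\delta^2/8}$ that governs the bounds of BK. The protection weakens as training continues and disappears at $\tau=1/2$. Before then, resetting the logit restores the old behavior almost exactly. Afterwards, the old mean has moved by a distance of order $\delta$.

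**Remark 2.1 (The Curve Is a Detection Boundary).** Consider testing $\mathcal N(0,1)$ against $(1-n^{-\omega})\mathcal N(0,1)+n^{-\omega}\mathcal N(\sqrt{2v\log n},1)$ from $n$ samples, with $1/2<\omega<1$. Consistent testing is possible for $v>v^*(\omega)$ and impossible for $v<v^*(\omega)$, where

$$v^*(\omega)=\begin{cases}\omega-1/2,&\omega\le3/4,\\ (1-\sqrt{1-\omega})^2,&\omega\ge3/4\end{cases}$$

(Ingster, 1997; Donoho and Jin, 2004). Take $n=t=e^{\tau\delta^2}$ with $1/2<\tau<1$. Parts (A) and (C) give $\omega=1/(2\tau)$ and $v=S(\tau)^2/(2\tau)$, and substitution shows that $v=v^*(\omega)$. During erasure, the old component at time $t$ thus sits at the limit of what $t$ samples could detect.

#### 2.3.1 How Much Replay Prevents Erasure?

Now train on $\tilde p_\lambda=(1-\lambda)p_{\mathrm n}+\lambda p_{\mathrm o}$. The outcome is governed by the continuous function

$$\Gamma(s)=\begin{cases}\frac12+s-s^2,&0<s\le\sqrt2-1,\\[2pt] 1-s^2-\dfrac{(1-s)^4}{8s^2},&\sqrt2-1\le s\le1/\sqrt3,\\[6pt] \frac12\big(s+\frac1s-1\big),&1/\sqrt3\le s\le1.\end{cases}$$

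The first branch increases and the last decreases. The middle branch has the strictly decreasing derivative $-2s+(1-s)^3(1+s)/(4s^3)$, which vanishes at $s_c\approx0.428$. Hence $\Gamma$ rises from $1/2$ to $\kappa_c:=\Gamma(s_c)\approx0.744$ and falls back to $\Gamma(1)=1/2$. For $1/2<\kappa<\kappa_c$, let $s_\kappa$ be the solution of $\Gamma(s)=\kappa$ in $(s_c,1)$.

**Theorem 2.3 (Two Replay Thresholds).** *Let $\Sigma=\gamma^{-1}I$ with $\gamma>0$ fixed, and freeze $m_{\mathrm n}=\mu_{\mathrm n}$. Run gradient flow in $(\phi,m_{\mathrm o})$ on $\mathrm{KL}(\tilde p_\lambda\|q_\theta)$, starting from a fixed weight $\beta_0\in(0,1)$ and $m_{\mathrm o}=\mu_{\mathrm o}$.*

**(A)** *For every $\delta>0$ and $\lambda\in(0,\beta_0)$, the mean $m_{\mathrm o}(t)$ stays on the segment between $\mu_{\mathrm n}$ and $\mu_{\mathrm o}$, and $(\beta(t),m_{\mathrm o}(t))\to(\lambda,\mu_{\mathrm o})$.*

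**(B)** *Let $\lambda=e^{-\kappa\delta^2}$ with $\kappa>0$ fixed. As $\delta\to\infty$,*

$$\frac1\delta\,\sup_{t\ge0}\|m_{\mathrm o}(t)-\mu_{\mathrm o}\|_{\Sigma^{-1}}\longrightarrow\begin{cases}0,&\kappa\le1/2,\\ 1-s_\kappa,&1/2<\kappa<\kappa_c,\\ 1,&\kappa>\kappa_c.\end{cases}$$

*For $\kappa<1/2$, the supremum is at most $\exp(-\frac12(\frac12-\kappa)^2\delta^2+O(\delta))$.*

The two thresholds have different causes. For $\kappa<1/2$, replay stops the weight before the erasure phase begins. For $\kappa>1/2$, the weight stalls above $\lambda$ and the mean starts to move. At distance $s\delta$ from $\mu_{\mathrm n}$, replayed samples pull harder than new samples when $\Gamma(s)>\kappa$. Since $\Gamma$ has an interior maximum, this barrier vanishes abruptly at $\kappa_c$.

### 2.4 Reverse-KL Can Erase Sooner on the Same Target

BK compare forward KL on new data with reverse KL toward a target that contains the old mode. If both objectives are given the same target $p_{\mathrm n}$, Theorem 2.1 says that both erase the old component. The next result compares their speeds.

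**Proposition 2.4.** *Let $\Sigma=I$ and freeze $m_{\mathrm n}=\mu_{\mathrm n}$. Run gradient flow on $\mathrm{KL}(q_\theta\|p_{\mathrm n})$ from $(\beta_0,\mu_{\mathrm o})$. For $\delta\ge2$, we have $\|m_{\mathrm o}(t)-\mu_{\mathrm n}\|\le1$ for all $t\ge e^{\delta^2/4+C\delta}$, where $C$ depends only on $\beta_0$.*

At $\tau=1/4$, SFT has moved the old mean by only $e^{-\delta^2/32+O(\delta)}$. In this setting, the direction of the divergence alone does not protect the old component.

## 3 Conclusion

Under joint gradient flow, the decay of the old weight is a transient phase of SFT, and drift is the permanent outcome. The old component stays intact until about time $e^{\delta^2/2}$ and is gone by about $e^{\delta^2}$. The same exponent $1/2$ gives the final weight and the replay fraction needed to protect the component throughout training.

Our results concern population gradient flow with a single Gaussian as the new behavior. Stochastic or adaptive optimizers and multimodal new data may behave differently. The replay theorem also assumes an isotropic covariance and a frozen new mean. It does not cover $\kappa=\kappa_c$ or determine when the old component returns.

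## References

- A. Balanov and T. Bendory. Global convergence of EM for univariate Gaussian mixtures with free weights. arXiv:2612.34252, 2026.
- K. Balasubramanian and S. P. Kasiviswanathan. A quantitative characterization of forgetting in post-training. arXiv:2603.12163, 2026.
- H. Chen, N. Razin, K. Narasimhan and D. Chen. Retaining by doing: The role of on-policy data in mitigating forgetting. Preprint, 2025.
- D. Donoho and J. Jin. Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.* 32, 2004.
- R. Dwivedi, N. Ho, K. Khamaru, M. J. Wainwright, M. I. Jordan and B. Yu. Singularity, misspecification and the convergence rate of EM. *Ann. Statist.* 48, 2020.
- L. Gross. Logarithmic Sobolev inequalities. *Amer. J. Math.* 97, 1975.
- Yu. I. Ingster. Some problems of hypothesis testing leading to infinitely divisible distributions. *Math. Methods Statist.* 6, 1997.
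- S. Łojasiewicz. Une propriété topologique des sous-ensembles analytiques réels. In *Les Équations aux Dérivées Partielles*, CNRS, 1963.
- Y. Luo, J. H. Lee, A. M. Saxe and A. Sclocchi. Two timescales of forgetting in fine-tuning of language models: Fast behavioral suppression and slow representational drift. arXiv:2611.33302, 2026.
- V. Palit, F. Draye, N. Zucchet, Z. Jin and B. Schölkopf. When forgetting is not catastrophic: On the mechanics of spurious forgetting. arXiv:2610.08718, 2026.
- G. Pisier. Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206, 1986.
- J. Rousseau and K. Mengersen. Asymptotic behaviour of the posterior distribution in overfitted mixture models. *J. R. Stat. Soc. B* 73, 2011.
- R. Soletskyi, M. Gabrié and B. Loureiro. A theoretical perspective on mode collapse in variational inference. arXiv:2410.13300, 2024.
- J. Wang, V. Charisopoulos and M. Fazel. Local linear convergence of gradient methods for overparameterized Gaussian mixtures. arXiv:2605.30936, 2026.
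- W. Xu, M. Fazel and S. S. Du. Toward global convergence of gradient EM for over-parameterized Gaussian mixture models. arXiv:2407.00490, 2024.
- M. Zhou, W. Xu, M. Fazel and S. S. Du. Global convergence of gradient EM for over-parameterized Gaussian mixtures. arXiv:2506.06584, 2025.

---

# Appendix

## A Proofs

Throughout, $Z\sim\mathcal N(0,1)$. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants that depend only on the fixed parameters of the statement being proved, and never on $\delta$ or the dimension. We begin with three standard facts and a set of Gaussian estimates.

**Lemma A.1.** *Let $X\sim p=\mathcal N(0,I)$, and let $f$ be smooth with bounded gradient.*

1. *(Stein's identity.) $\mathbb E[Xf(X)]=\mathbb E\nabla f(X)$.*
2. *(Gross, 1975.) If $q=e^fp$ is a density, then $\mathrm{KL}(q\|p)\le\frac12\mathbb E_q\|\nabla f\|^2$.*
3. *(Pisier, 1986.) $\mathbb E\,e^{f(X)-\mathbb Ef(X)}\le\mathbb E\exp(\frac{\pi^2}8\|\nabla f(X)\|^2)$.*

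For $c>0$, define

$$H_c(v)=\max_{0\le u\le c}\big(uv-u^2/2\big)=\begin{cases}v_+^2/2,&v\le c,\\ cv-c^2/2,&v\ge c.\end{cases}$$

For $D>0$ and $\ell\in\mathbb R$, put

$$\xi=\frac D2+\frac\ell D,\qquad x=D-\xi,\qquad W=e^{D(Z-\xi)}.$$

Then $\mathbb EW=e^{-\ell}$ and $\varphi(\xi)=e^{-\ell}\varphi(x)$. Define three functions of $(D,\ell)$:

$$P=\mathbb E\frac{W}{(1+W)^2},\qquad Q=\mathbb E\frac{W^2}{(1+W)^2},\qquad J=\mathbb E\frac{W^2}{1+W}.$$

Note that $Q\le J\le e^{-\ell}$.

**Lemma A.2.** *The following hold with absolute constants.*

1. *For $c\ge1$ and $v\in\mathbb R$,*
$$c^{-1}e^{-H_c(v)}\lesssim\mathbb E\min\{1,e^{c(Z-v)}\}\le e^{-H_c(v)}.$$
*In particular, $D^{-1}e^{-H_{2D}(\xi)}\lesssim Q\le e^{-H_{2D}(\xi)}$ for $D\ge1$.*
2. *If $D\ge1$, $\ell\ge0$ and $x\ge0$, then $J\asymp e^{-\ell}$, $\;DQ\asymp e^{-\ell}\varphi(x)$ and $P\lesssim DQ$.*
3. *If $D\ge1$ and $x\le0$, then $J\lesssim DQ$ and $DQ\gtrsim e^{-2\ell+D^2/2}$.*
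4. *For each $V\in\{P,Q,J\}$, we have $|\partial_\ell\log V|\lesssim1$ and $|\partial_D\log V|\lesssim D$.*

*Proof.* The Mills ratio $M(v)=\Phi(-v)/\varphi(v)$ is decreasing on $\mathbb R$, and $1/(1+v)\le M(v)\lesssim1/(1+v)$ for $v\ge0$.

(1) The upper bound follows from $\min\{1,e^{cw}\}\le e^{uw}$ for $0\le u\le c$. For the lower bound, if $v\le c$ the expectation is at least $\Phi(-v)\gtrsim c^{-1}e^{-v_+^2/2}$. If $v\ge c$, the event $\{Z<v\}$ contributes $e^{-H_c(v)}\Phi(v-c)$. Finally, $\frac14\min\{1,W^2\}\le W^2/(1+W)^2\le\min\{1,W^2\}$.

(2) Completing the square gives $\mathbb E[W^j;Z>\xi]=\varphi(\xi)M(\xi-jD)$ and $\mathbb E[W^j;Z<\xi]=\varphi(\xi)M(jD-\xi)$. Splitting each expectation at $W=1$,

$$\begin{aligned}P&\asymp\varphi(\xi)\,[M(\xi+D)+M(x)],\\ Q&\asymp\varphi(\xi)\,[M(\xi)+M(2D-\xi)],\\ J&\asymp\varphi(\xi)\,[M(-x)+M(2D-\xi)].\end{aligned}$$

Here $D/2\le\xi\le D$, so $M(\xi)\asymp M(2D-\xi)\asymp1/D$. Also $M(x)\le M(0)$, $\;M(2D-\xi)\le M(-x)$ and $\varphi(\xi)M(-x)=e^{-\ell}\Phi(x)$. The three claims follow.

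(3) Now $\xi\ge D$, so $M(-x)\le M(0)$ and $M(2D-\xi)\ge M(D)\gtrsim1/D$. The last display gives $J\lesssim DQ$. Moreover,

$$H_{2D}(\xi)=2\ell-D^2+\tfrac12(2D-\xi)_+^2\le2\ell-D^2/2,$$

and part 1 gives the lower bound on $DQ$.

(4) Each $V$ equals $\mathbb E\,\Psi(DZ-D^2/2-\ell)$ for a function $\Psi$ with $|\Psi'|+|\Psi''|\lesssim\Psi$. Then $\partial_\ell V=-\mathbb E\Psi'$, and Stein's identity gives $\partial_DV=D\,\mathbb E[\Psi''-\Psi']$. ∎

### A.1 Proof of Theorem 2.1

Whiten the sample space, so that $p_{\mathrm n}$ becomes $p=\mathcal N(0,I)$ and the means become $a_k=\Sigma^{-1/2}(m_k-\mu_{\mathrm n})$. Let $r_k$ be the posterior probability of component $k$ under $q$, and let $f=\log(q/p)$. Then $\nabla f=\sum_kr_ka_k$ and $\nabla r_k=r_k(a_k-\nabla f)$. Stein's identity gives

$$\nabla_{a_k}\mathrm{KL}(p\|q)=\mathbb E_p[r_k\nabla f],\qquad \nabla_{a_k}\mathrm{KL}(q\|p)=\mathbb E_q[r_k\nabla f].\tag{A.1}$$

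Consequently

$$\mathcal I:=\sum_k\langle m_k-\mu_{\mathrm n},\nabla_{m_k}L\rangle=\sum_k\langle a_k,\nabla_{a_k}L\rangle$$

equals $\mathbb E_p\|\nabla f\|^2$ in the forward case and $\mathbb E_q\|\nabla f\|^2$ in the reverse case.

The potential $U=\sum_k\|m_k-\mu_{\mathrm n}\|^2$ satisfies $\dot U=-2\mathcal I\le0$. Thus $\int\mathcal I\,dt\le R^2/2$, and $\|a_k\|\le R_1:=\max\{1,\sqrt\Lambda R\}$ at all times. Convexity of KL gives $L(0)\le R_1^2/2$. The length of the path up to time $t$ is at most $\sqrt{tL(0)}$, so the flow exists for all time. If $L(0)=0$, the flow is stationary with every mean at $\mu_{\mathrm n}$ (by (A.2) below). Otherwise $L(t)>0$ for all $t$, by uniqueness of solutions.

**Step 1: Two inequalities.** With $\beta_{\min}=\min_k\beta_k$, we claim

$$L\lesssim\mathcal I\le\sqrt U\,\|\nabla L\|,\qquad \beta_{\min}U\lesssim\sqrt L,\tag{A.2}$$

with constants that do not depend on the weights.

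The bound on $\mathcal I$ is Cauchy–Schwarz. In the reverse case, $L\le\mathcal I/2$ by Lemma A.1(2). In the forward case, we use $\mathbb E_pe^f=1$, the bound $\|\nabla f\|\le R_1$ and Lemma A.1(3):

$$L=\log\mathbb E_pe^{f-\mathbb E_pf}\le\mathbb E_p\big[e^{\pi^2\|\nabla f\|^2/8}-1\big]\le\tfrac{\pi^2}8e^{\pi^2R_1^2/8}\,\mathcal I.$$

For the last inequality in (A.2), fix $k$ with $a_k\ne0$. Let $v=a_k/(R_1\|a_k\|)$ and $\chi(z)=\cos\langle v,z\rangle$. Pinsker's inequality and $1-\cos u\ge u^2/3$ on $[0,1]$ give

$$\sqrt{2L}\ge\mathbb E_p\chi-\mathbb E_q\chi=e^{-1/(2R_1^2)}\sum_j\beta_j\big(1-\cos\langle v,a_j\rangle\big)\ge\frac{\beta_k\|a_k\|^2}{3\sqrt e\,R_1^2}.$$

Summing over $k$ proves the claim.

**Step 2: The weights decay more slowly than any power of the loss.** Put $u(t)=\log(L(0)/L(t))$, so that $\dot u=\|\nabla L\|^2/L$. By (A.2), $\int_0^\infty L\,dt\lesssim\int_0^\infty\mathcal I\,dt\lesssim1$. Therefore

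$$\int_0^t\|\nabla L\|\le\Big(\int_0^tL\Big)^{1/2}\Big(\int_0^t\frac{\|\nabla L\|^2}L\Big)^{1/2}\lesssim\sqrt{u(t)}.\tag{A.3}$$

Each $\log\beta_k$ is $2$-Lipschitz in the logits, so $\beta_{\min}\ge e^{-B-C\sqrt u}$. The second part of (A.2) now yields

$$U\lesssim e^{B+C\sqrt u-u/2}\lesssim e^{B-u/4}.$$

**Step 3: Finite length.** By the first part of (A.2),

$$\|\nabla L\|=\frac{L}{\|\nabla L\|}\,\dot u\lesssim\sqrt U\,\dot u\lesssim e^{B/2-u/8}\,\dot u.$$

The part of the path with $u\ge4B$ therefore has length $O(1)$. By (A.3), the part with $u\le4B$ has length $O(\sqrt B)$. This proves (2.2).

It follows that the logits converge and $\inf_t\beta_{\min}(t)>0$. Then (A.2) gives $-\dot L=\|\nabla L\|^2\gtrsim\beta_{\min}L^{3/2}$. Hence $L=O(t^{-2})$ and $U=O(t^{-1})$, with constants that now depend on the initialization. If $m_K$ is frozen at $\mu_{\mathrm n}$, its terms in $U$ and $\mathcal I$ vanish and the proof is unchanged. ∎

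### A.2 Proof of Theorem 2.2

Let $a$ and $b$ be the whitened old and new means, and put $D=\|a\|$ and $\ell=-\phi$. Let $r$ be the old responsibility at $X\sim\mathcal N(0,I)$. The odds $r/(1-r)$ have the law of $W$ with parameters

$$\tilde D=\|a-b\|,\qquad\tilde\ell=\ell+\langle a-b,b\rangle.$$

A tilde on $P,Q,J$ denotes evaluation at $(\tilde D,\tilde\ell)$. By (A.1) and the identity $\frac W{1+W}=W-\frac{W^2}{1+W}$, the flow is

$$\begin{aligned}\dot a&=-\Sigma^{-1}(\tilde Qa+\tilde Pb),\\ \dot b&=-\Sigma^{-1}\big(\tilde Pa+\mathbb E[(1-r)^2]\,b\big),\\ \dot\ell&=\beta-\mathbb Er=\tilde J+\beta-e^{-\tilde\ell}.\end{aligned}\tag{A.4}$$

When $m_{\mathrm n}$ is frozen, $b\equiv0$ and the estimates on $b$ below are not needed.

**Step 1: The initial phase.** As long as $\|a-a(0)\|\le1$, $\|b\|\le R+1$ and $\ell\ge\ell(0)-1$, the inequality $W/(1+W)\le\sqrt W$ gives

$$\mathbb Er\le e^{-\tilde\ell/2-\tilde D^2/8}\le e^{-\delta^2/8+O(\delta)}.$$

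Then, for some $\varepsilon=e^{-\delta^2/8+O(\delta)}$,

$$\|\dot a\|\le\varepsilon,\qquad|\dot\ell-\beta|\le\varepsilon,\qquad\frac d{dt}\|b\|\le-\frac{\|b\|}{2\Lambda}+\varepsilon.$$

These bounds preserve the three conditions on $[0,\delta^5]$. Let $t_0$ be the first time at which $\ell=4\log\delta$. Until then, $\frac d{dt}(e^\ell+\ell)=\dot\ell/\beta=1+o(1)$. Hence

$$t_0=(1+o(1))\delta^4,\qquad\|a(t_0)-a(0)\|+\|b(t_0)\|\le e^{-\delta^2/8+O(\delta)}.\tag{A.5}$$

**Step 2: Reduction to two variables.** Let $D_0\ge1$ be a large constant depending on $\Lambda$. Let $T$ be the first time at which $D=D_0$, which is finite by Theorem 2.1. We claim that on $[t_0,T]$,

$$\dot\ell\asymp J,\qquad-\dot D\asymp\|\dot a\|\asymp DQ.\tag{A.6}$$

We prove this together with

$$\ell\ge4\log\delta,\qquad D\le2\delta,\qquad\|b\|\le8\Lambda^2\beta D,\tag{A.7}$$

which holds at $t_0$ by (A.5).

Suppose (A.7) holds at some time in $[t_0,T]$. Then $D\|b\|\lesssim\beta D^2=o(1)$. By Lemma A.2(4), $\tilde P,\tilde Q,\tilde J$ are within a factor $1+o(1)$ of $P,Q,J$. Also

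$$\tilde P\le\mathbb Er\le e^{-\tilde\ell}\le2\beta,\qquad|\beta-e^{-\tilde\ell}|\lesssim\beta^2D^2.$$

By (A.4), the estimates (A.6) follow once the ratios $\tilde P\|b\|/(DQ)$ and $\beta^2D^2/J$ are sufficiently small.

- If $x\ge0$, Lemma A.2(2) shows that both are $O(\beta D^2)=o(1)$.
- If $x\le0$, Lemma A.2(3) and $J\ge Q$ show that both are $O(D^3e^{-D^2/2})$, which is small for $D\ge D_0$.

So (A.7) implies (A.6). In particular $\ell$ strictly increases and $D$ strictly decreases, which preserves the first two conditions of (A.7). If the third held with equality, (A.4) would give

$$\frac d{dt}\log\|b\|\le-\frac1{2\Lambda}+\frac{2\Lambda\beta D}{\|b\|}=-\frac1{4\Lambda},$$

whereas $|\frac d{dt}\log(\beta D)|\lesssim J+Q=o(1)$. Equality therefore cannot be reached from below, and the claim follows.

**Step 3: The weight.** On $[t_0,T]$, the margin $x=D/2-\ell/D$ satisfies

$$-\dot x=\Big(\frac12+\frac\ell{D^2}\Big)(-\dot D)+\frac{\dot\ell}D>0.$$

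It starts at $\delta/2+o(1)$ and is negative at $T$. Let $t_1<t_2$ be the times at which $x=x_c:=\sqrt{2\log\delta}$ and $x=0$.

On $[t_0,t_2]$, (A.6) and Lemma A.2(2) give $\frac d{dt}e^\ell\asymp1$. Together with (A.5) and the formula for $\dot x$, they give

$$e^\ell\asymp t,\qquad\|\dot a\|\asymp-\dot D\asymp\varphi(x)\,\dot\ell,\qquad\dot\ell\lesssim\min\Big\{\delta,\frac1{\varphi(x)}\Big\}|\dot x|.\tag{A.8}$$

For $t\in[t_0,t_1]$ it follows that

$$\|a(t)-a(t_0)\|\lesssim\delta\int_{x(t)}^\infty\varphi(v)\,dv\le\delta\,\varphi(x(t))\le1.\tag{A.9}$$

Thus $D=\delta+O(1)$ on $[t_0,t_1]$, and

$$\ell(t_1)=\tfrac12D(t_1)^2-D(t_1)\,x_c=\ell_\delta+O(\delta).$$

We bound the later change in $\ell$ on three intervals.

- On $[t_1,t_2]$, (A.8) bounds it by a constant times $\int_0^{x_c}e^{v^2/2}\,dv\lesssim\delta$.
- On $[t_2,T]$, Lemma A.2(3) gives $\dot\ell\lesssim-\dot D$, so the change is $O(\delta)$.
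- At time $T$, both means are within $O(1)$ of $\mu_{\mathrm n}$ and $\log(1/\beta)=O(\delta^2)$. Theorem 2.1, restarted at $T$, bounds the remaining length by $O(\delta)$. Since $U$ decreases, also $D=O(1)$ for all $t\ge T$.

Hence $\ell(t)=\ell_\delta+O(\delta)$ for all $t\ge t_1$. On $[t_0,t_1]$ we have $\ell=\log t+O(1)$, and on $[1,t_0]$ both $\ell$ and $\log t$ are $O(\log\delta)$. Since $\log(1/\beta)=\ell+O(1)$ throughout, this proves (A).

Now let $t=e^{\tau\delta^2}$ with $\tau<1/2$. Then $t\in(t_0,t_1)$, so $\beta\asymp1/t$ and $x(t)=(\frac12-\tau)\delta+O(1)$. The upper bound in (B) follows from (A.5) and (A.9). During the last unit increase of $\ell$ before $t$, we have $x=x(t)+O(1)$. By (A.8), $D$ falls during that period by at least $\exp(-\frac12(\frac12-\tau)^2\delta^2-O(\delta))$. This dominates the displacement in (A.5), and $D$ is decreasing after $t_0$. The lower bound in (B) follows.

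**Step 4: The mean.** Define $F(s,l)=H_{2s}(s/2+l/s)$, so that $H_{2D}(\xi)=\delta^2F(D/\delta,\ell/\delta^2)$. Then

$$F(s):=F(s,\tfrac12)=\begin{cases}1-s^2,&0<s\le1/\sqrt3,\\ (s+1/s)^2/8,&1/\sqrt3\le s\le1.\end{cases}$$

This is a continuous decreasing bijection from $(0,1]$ onto $[1/2,1)$, and its inverse is $S$.

Fix $s\in(0,1)$ and let $T_s\in(t_1,T)$ be the time at which $D=s\delta$. On $[t_1,T_s]$, Step 3 gives $\ell/\delta^2\to1/2$ uniformly. By (A.6) and Lemma A.2(1),

$$-\dot D=\exp\big(-\delta^2F(D/\delta)+o(\delta^2)\big)$$

uniformly on this interval. Since $t_1=e^{\delta^2/2+o(\delta^2)}$,

$$T_s=t_1+\int_{s\delta}^{D(t_1)}e^{\delta^2F(v/\delta)+o(\delta^2)}\,dv=e^{\delta^2F(s)+o(\delta^2)}.$$

We have $s\delta<D\le\delta+o(1)$ before $T_s$, and $D<s\delta$ after it. So for large $\delta$, the ratio $D(e^{\tau\delta^2})/\delta$ exceeds $s$ if $\tau<F(s)$ and is below $s$ if $\tau>F(s)$. As $s$ is arbitrary, (C) follows. ∎

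### A.3 Proof of Theorem 2.3

By symmetry, $m_{\mathrm o}$ stays on the line through $\mu_{\mathrm n}$ and $\mu_{\mathrm o}$. Let $a\in\mathbb R$ be its whitened coordinate, with $\mu_{\mathrm n}$ at $0$ and $\mu_{\mathrm o}$ at $\delta$. Write $\varphi_c(z)=\varphi(z-c)$ and $r(z)=\sigma(az-a^2/2-\ell)$. At the current state $(a,\ell)$, define

$$g(c)=\int(\varphi_c-\varphi_0)\,r\,dz,\qquad h(c)=\int(\varphi_c-\varphi_0)\,(z-a)\,r\,dz.$$

We have $q-\tilde p_\lambda=\beta(\varphi_a-\varphi_0)-\lambda(\varphi_\delta-\varphi_0)$, together with $\int qr=\beta$ and $\int q\,(z-a)r=0$. The flow is therefore

$$\dot\ell=\beta g(a)-\lambda g(\delta),\qquad\dot a=-\gamma\big(\beta h(a)-\lambda h(\delta)\big).\tag{A.10}$$

For $a>0$, comparing the case $\lambda=0$ with (A.4) shows that $\beta h(a)=aQ>0$.

**Step 1: A monotone ratio.** Let $a>0$. Differentiating in $c$ and integrating by parts,

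$$g(c)=\int_0^c\!\!\int\varphi_v\,r'\,dz\,dv,\qquad h(c)=\int_0^c\!\!\int\varphi_v\,r'\,\psi\,dz\,dv,\qquad\psi(z)=z-a+\frac1{a(1-r(z))}.$$

Here $r'>0$, so $g$ is positive and strictly increasing on $(0,\infty)$. The function $\psi$ is strictly increasing, and the densities proportional to $\varphi_vr'$ form an exponential family in $v$. The mean of $\psi$ under these densities is therefore strictly increasing in $v$. The ratio $k(c):=h(c)/g(c)$ is a weighted average of those means over $v\in[0,c]$, so it is strictly increasing as well. Since $k(a)>0$, (A.10) gives

$$\dot\ell+\frac{\dot a}{\gamma k(a)}=\lambda g(\delta)\Big(\frac{k(\delta)}{k(a)}-1\Big)\ge0\qquad(0<a\le\delta),\tag{A.11}$$

with strict inequality for $a<\delta$.

**Step 2: Comparison with the flow without replay, and part (A).** The region $\{0<a\le\delta,\ \beta\ge\lambda\}$ is invariant. Its corner $(a,\beta)=(\delta,\lambda)$ is an equilibrium, and elsewhere on its boundary the field points inward:

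- at $a=0$, we have $\dot a=\gamma\beta\lambda\delta>0$;
- at $a=\delta$ with $\beta>\lambda$, we have $\dot a=-\gamma(\beta-\lambda)h(\delta)<0$;
- at $\beta=\lambda$ with $0<a<\delta$, we have $\dot\ell=\lambda(g(a)-g(\delta))<0$.

Without replay, $a$ strictly decreases, and it tends to $0$ by Theorem 2.1. That orbit is thus the graph of a decreasing function $\ell^\circ(a)$ on $(0,\delta]$. Its slope is $-1/(\gamma k(a))$, with $k$ computed at the state $(a,\ell^\circ(a))$.

Along the flow with replay, put $w=\ell-\ell^\circ(a)$. The quantity $1/k(a)$ is a smooth function of the state, so (A.11) gives $\dot w\ge-C|w|$ on each compact time interval, for some finite $C$. Since $w(0)=0$, Grönwall's inequality yields

$$\ell(t)\ge\ell^\circ(a(t))\ge\ell(0)\qquad\text{for all }t.\tag{A.12}$$

The trajectory therefore stays in a compact set, and its limit points are equilibria. There is no equilibrium with $a=0$, and none with $0<a<\delta$ by (A.11). At $a=\delta$, an equilibrium must have $\beta=\lambda$. This proves (A).

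**Step 3: The two forces.** Let $\rho=\mathbb E\,r(\delta+Z)$. Stein's identity gives

$$\mathbb E[(\delta+Z-a)\,r(\delta+Z)]=(\delta-a)\rho+\mathbb E\,r'(\delta+Z),$$

and $0\le r'\le ar$. Hence

$$\lambda(\delta-a)\rho\le\dot a/\gamma+(1-\lambda)aQ\le\lambda\delta\rho,\qquad0\le\lambda g(\delta)\le\lambda\rho.\tag{A.13}$$

Write $a=s\delta$ and $\ell=l\delta^2$, and put $\eta=s/2+l/s$. For $1\le a\le\delta$, Lemma A.2(1) applied to both $\rho$ and $Q$ gives

$$\log\frac{\lambda\rho}Q=\delta^2\big(\Gamma(s,l)-\kappa\big)+O(\log\delta),\qquad\Gamma(s,l):=H_{2s}(\eta)-H_s(\eta-1).\tag{A.14}$$

Since $H_c'(v)=\min\{v_+,c\}$, the function $\Gamma(s,l)$ is nondecreasing in $l$. At $l=1/2$, we have $\eta\le2s$ exactly when $s\ge1/\sqrt3$, and $\eta-1\le s$ exactly when $s\ge\sqrt2-1$. Substituting in each range gives $\Gamma(s,1/2)=\Gamma(s)$.

**Step 4: Upper bound on the drift.** Fix $s\in(0,1)$ with $\Gamma(s)>\kappa$. Suppose $a(t)=s\delta$. By (A.12) and Step 3 of Section A.2,

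$$\ell(t)\ge\ell^\circ(s\delta)=\delta^2/2-o(\delta^2).$$

Then (A.14) gives $\lambda\rho\ge e^{c\delta^2}Q$ for some $c>0$, and (A.13) gives $\dot a>0$. This is impossible at a first hitting time, so $a>s\delta$ at all times. Letting $s\uparrow1$ when $\kappa\le1/2$, and $s\uparrow s_\kappa$ when $1/2<\kappa<\kappa_c$, proves the upper bounds in (B). For $\kappa>\kappa_c$, the upper bound follows from $a>0$.

If $\kappa<1/2$, we also have $\ell^\circ(a(t))\le\ell(t)\le\kappa\delta^2$. So $\delta-a(t)$ is at most the drift of the flow without replay at the moment when its $\ell$ equals $\kappa\delta^2$. By (A.5) and (A.9), this is at most $\exp(-\frac12(\frac12-\kappa)^2\delta^2+O(\delta))$.

**Step 5: Lower bound on the drift.** Let $\kappa>1/2$, and fix $s\in(0,1)$ such that $\Gamma<\kappa$ on $[s,1]$. By (A.13), the replay terms in (A.10) are $O(\lambda\delta)$, so (A.5) still holds. Let $T'$ be the first time after $t_0$ at which $a=s\delta$ or $\ell=\delta^2/2$. It is finite, because part (A) gives $\ell\to\log\frac{1-\lambda}\lambda>\delta^2/2$.

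On $[t_0,T']$, (A.14) and monotonicity in $l$ give

$$\lambda\rho\le e^{-c\delta^2}Q\le e^{-c\delta^2}J$$

for some $c>0$. By (A.13), replay changes $\dot a$ by $o(aQ)$ and $\dot\ell$ by $o(J)$. Hence (A.6) holds on $[t_0,T']$.

Before time $T$, the upper bounds on $\ell$ in Step 3 of Section A.2 use only (A.5) and (A.6). Stopped at $T'$, they give

$$\ell(T')\le\ell_\delta+O(\delta)<\delta^2/2.$$

Therefore $a(T')=s\delta$. Letting $s\downarrow s_\kappa$ when $\kappa<\kappa_c$, and $s\downarrow0$ when $\kappa>\kappa_c$, completes the proof of (B). ∎

### A.4 Proof of Proposition 2.4

Use the coordinates of Section A.3, with $x=a/2-\ell/a$. Let

$$\nu=\mathbb E\,r(a+Z)=\mathbb E\,\sigma(a(Z+x)).$$

Then $\beta\nu=\mathbb E_qr^2\ge(\mathbb E_qr)^2=\beta^2$, and (A.1) gives $\dot a=-a\beta\nu$. Using $\log(1+e^v)\le v_++2\sigma(v)$,

$$\dot\ell=\beta(1-\beta)\int(\varphi_a-\varphi_0)\log\big(1+e^{az-a^2/2-\ell}\big)\,dz\le\beta\big(a\,\mathbb E(Z+x)_++2\nu\big).$$

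For $a\ge1$, we claim that $\mathbb E(Z+x)_+\le(x_++4)\nu$.

- If $x\le0$, the lower bound on the Mills ratio gives $\mathbb E(Z+x)_+=\varphi(x)+x\Phi(x)\le\Phi(x)\le2\nu$.
- If $x\ge0$, then $\nu\ge1/2$ and $1-\nu\le\mathbb Ee^{-(Z+x)}=e^{1/2-x}$. Hence $\mathbb E(Z+x)_+\le x+1\le x\nu+2\le(x+4)\nu$.

Along the orbit, for $1\le a\le\delta$, we obtain

$$-\frac{d\ell}{da}\le\Big(\frac a2-\frac\ell a\Big)_++6.$$

Let $\zeta(a)=a(\delta-a)/2$ for $a\ge\delta/2$, and $\zeta(a)=\delta^2/8$ otherwise. Then $\zeta(\delta)=0$ and $-\zeta'=(a/2-\zeta/a)_+$. The right side of the differential inequality is nonincreasing in $\ell$, so comparison gives

$$\ell\le\zeta(a)+6(\delta-a)+|\ell(0)|\le\delta^2/8+O(\delta).$$

Thus $-\frac d{dt}\log a\ge\beta^2\ge e^{-\delta^2/4-O(\delta)}$ while $a\ge1$. It follows that $a$ reaches $1$ by time $e^{\delta^2/4+O(\delta)}$, and it stays in $(0,1]$ afterwards. ∎
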